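# Exact Recovery in Polynomial Time from O(n log M) Fixed Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a measure with at most $M$ atoms in $\mathbb R^n$ from its one-dimensional projections. This is the problem behind the recovery of the sums

$$\sum_{j=1}^m c_j\,G(\mathbf x-\mathbf t_j)\qquad\text{and}\qquad\sum_{j=1}^m c_j\,g(\mathbf a_j\cdot\mathbf x),\qquad m\le M .$$

By a random choice, made once for given $n$ and $M$, we construct $O(n\log 2M)$ integer directions. From the exact projections in these directions, a deterministic method recovers every such measure in a number of operations polynomial in both $n$ and $M$. The order of the number of directions is optimal, and a small fixed fraction of the projections may be false. Suppose that the coefficients are positive, that all projections are correct, and that $M$ is large with $n$ at most a fixed power of $M$. Then polynomial time is attained with $(1+\varepsilon)\,n\log_2M$ directions, whereas more than $(n-1)\log_2M$ are necessary.

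## §1. Introduction

Suppose that $G:\mathbb R^n\to\mathbb R$ is known, $n\ge2$, and that

$$f(\mathbf x)=\sum_{j=1}^m c_j\,G(\mathbf x-\mathbf t_j),\qquad m\le M, \tag{1}$$

with unknown coefficients and shifts. Buhmann and Pinkus [4] recover these quantities by restricting the exponential sum $\hat f/\hat G$ to lines. They treat

$$f(\mathbf x)=\sum_{j=1}^m c_j\,g(\mathbf a_j\cdot\mathbf x),\qquad m\le M, \tag{2}$$

in the same way. In terms of the measure $\mu=\sum_j c_j\delta_{\mathbf t_j}$, a univariate computation on the line with direction $\boldsymbol\gamma$ yields the *projection*

$$\mu_{\boldsymbol\gamma}=\sum_{j=1}^m c_j\,\delta_{\boldsymbol\gamma\cdot\mathbf t_j}. \tag{3}$$

Here atoms may merge or cancel, and they carry no labels. The difficulty is to decide which atoms in different projections come from the same point. In [4] there are $\binom M2(n-1)+n$ directions, and the atoms are matched by their coefficients. If coefficients coincide, one either shifts the data by a vector that works in general, or tries all the pairings.

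We ask how few directions, fixed before $\mu$ is seen, allow an efficient method that never fails. The question also arises in discrete tomography [15]. It arises in machine learning too, where a point set is encoded by its sorted projections [7] and one wishes to decode it.

There is a logarithmic obstruction [15, 7]. Let $\ell=\lfloor\log_22M\rfloor$, and split any $(n-1)\ell$ directions into $\ell$ groups of $n-1$. Choose a vector orthogonal to each group, scaled so that all $2^\ell$ subset sums of these vectors are distinct. The sums of even length and those of odd length form two sets of at most $M$ points with identical projections. Hence

$$\text{more than }(n-1)\lfloor\log_22M\rfloor\text{ directions are necessary,} \tag{4}$$

even for positive measures and with unlimited computation.

Much is known about uniqueness. For point sets, $M(n-1)+1$ directions in general position suffice; see [10] and [7]. In the plane, Matoušek, Přívětivý and Škovroň [15] showed that $O(\log M\log\log M)$ generic directions suffice. The counting question for multisets is also the subject of the recent paper [14].

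Less is known about methods. Adaptive sampling is very economical [6, 17], but it chooses the samples after seeing the data. With fixed directions, the obvious search examines $M^n$ candidate points. The methods known to us that are polynomial in both $n$ and $M$, and work for every point set, use at least of the order of $nM$ directions. The interpolation method of [2] is an example. For three given lattice directions, reconstructing a lattice set is NP-hard [8].

Our principal result, Theorem 6, is that polynomial time costs only a constant factor over (4). It applies to all measures with at most $M$ atoms. The coefficients may be equal, negative or complex, and the points need not be separated, bounded or generic. A small fixed fraction of the projections may even be replaced by arbitrary measures with at most $M$ atoms. Theorem 9 treats positive measures with correct projections. It shows that, when $n$ is large and $\log n=O(\log M)$, polynomial time costs asymptotically nothing, up to a factor $1+\varepsilon$.

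The main idea is to match atoms by geometry instead of by coefficients. Given two directions $\boldsymbol\gamma_i,\boldsymbol\gamma_j$, we add the direction $\lambda\boldsymbol\gamma_i+\boldsymbol\gamma_j$ with $\lambda$ very large. Unless a point is almost aligned with another in one of the two directions, a false match for it forces two of its distances to other points to have ratio close to $\lambda$. We show that every configuration contains a point that is seldom almost aligned with another, and that sees only $\log_2M$ scales of distance. For this point nearly all matches are right.

Section 2 produces such a point. Its first proposition also implies a uniqueness statement, which we use as a tool and for which we claim no priority. Section 3 contains the general method, Section 4 the method for positive coefficients, and Section 5 returns to (1) and (2).

The scope of the results should be noted. The directions are specially designed, and their entries are integers with polynomially many digits. Apart from the false projections that are allowed, the data must be exact. We prove nothing about numerical stability, and the constants in Theorem 6 are far too large for practical use.

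## §2. Hidden Points in Generic Directions

From now on $\log$ means $\log_2$, and in this section $n\ge1$. Put

$$\boldsymbol\gamma(z)=(1,z,\dots,z^{n-1}),\qquad p_{\mathbf x}(z)=\boldsymbol\gamma(z)\cdot\mathbf x .$$

Given $k$ parameters, let $\pi_i\mathbf x$ be the value of $p_{\mathbf x}$ at the $i$th of them. A point $\mathbf x$ of a finite set $P$ is *hidden* in direction $i$ if $\pi_i\mathbf x=\pi_i\mathbf y$ for some other $\mathbf y\in P$. Let $\kappa(\mathbf x)$ be the number of such $i$.

In the first two propositions the parameters are indeterminates $\sigma_1,\dots,\sigma_k$, and $\mathbb F=\mathbb Q(\sigma_1,\dots,\sigma_k)$. We repeatedly use the following fact: if a square matrix of rational functions is regular at a point and has corank $e$ there, then its determinant vanishes there to order at least $e$.

**Proposition 1.** *Every nonempty finite $P\subset\mathbb F^n$ contains a point with $\kappa(\mathbf x)\le n\log|P|$.*

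**Proof:** Let $N=|P|$. Let $W_i$ be the space of vectors indexed by $P$ that are constant on every fibre of $\pi_i$, and let $E_i$ be a matrix over $\mathbb Q$ with kernel $W_i$. Let $Q_i$ be the set of points hidden in direction $i$.

Denote by $\mathcal M_d$ the space of all $u\in\mathbb F[z]^P$ of degree at most $d$ with $u(\sigma_i)\in W_i$ for every $i$. Denote by $\mathcal M_d^i$ the space obtained by dropping the $i$th condition. The vector $p=(p_{\mathbf x})_{\mathbf x\in P}$ lies in $\mathcal M_{n-1}$. With componentwise multiplication,

$$p\,\mathcal M^i_d\subseteq\mathcal M^i_{d+n-1},\qquad (z-\sigma_i)\,\mathcal M_d^i\subseteq\mathcal M_{d+1}. \tag{5}$$

The space $\mathcal M_0$ contains the vector of ones, and $\mathcal M_k$ has rank $N$ over $\mathbb F(z)$. Choose $u_1,\dots,u_N\in\mathcal M_k$ successively, linearly independent over $\mathbb F(z)$ and each of least possible degree $d_j$. Then $d_1=0$, and the $u_j$ with $d_j\le d$ form a basis of the $\mathbb F(z)$-span of $\mathcal M_d$.

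Order the points of $P$ so that all leading principal minors of the matrix with rows $u_j$ are nonzero. Let $r(d)=\#\{j:d_j\le d\}$, let $J_d$ consist of the first $r(d)$ points, and let $\Delta_d(z)$ be the leading minor of order $r(d)$. Write $o_i(d)$ for the order of vanishing of $\Delta_d$ at $\sigma_i$. Then

$$\sum_i o_i(d)\le\deg\Delta_d\le S(d):=\sum_{d_j\le d}d_j .$$

We claim that

$$o_i(d)+o_i(d+n)\ge|J_d\cap Q_i|,\qquad d\ge0. \tag{6}$$

Fix $i$, and set

$$V_d=\{u(\sigma_i):u\in\mathcal M_d^i\},\qquad e(d)=\dim E_iV_d,\qquad w(d)=\dim\,(V_d\cap W_i)|_{Q_i}.$$

The claim is a consequence of three inequalities.

First, $o_i(d)\ge|J_d\cap Q_i|-w(d)$. Indeed, the vectors $u_j(\sigma_i)$ with $d_j\le d$ lie in $V_d\cap W_i$. Their restrictions to $J_d$ therefore have rank at most $|J_d\setminus Q_i|+w(d)$.

Second, $w(d)\le e(d+n-1)$. Since $E_iv$ depends only on $v|_{Q_i}$, we have $w(d)=\dim V_d|_{Q_i}-e(d)$. The space $\mathcal M_d^i$ has a basis whose coefficients do not involve $\sigma_i$. Hence $e(d)$ and $w(d)$ are unchanged if $V_d$ is replaced by the $\mathbb F(z)$-span $V_d'$ of $\mathcal M_d^i$. By (5), $pV_d'\subseteq V'_{d+n-1}$. The components of $p$ are distinct elements of $\mathbb F(z)$, so if both $v$ and $pv$ are constant on the fibres of $\pi_i$, then $v$ vanishes on $Q_i$. Thus $v\mapsto E_i(pv)$ has rank at least $w(d)$ on $V_d'\cap\ker E_i$.

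Third, $e(d)\le o_i(d+1)$. Put $r=r(d+1)$, and let $\mathcal O$ be the ring of rational functions of $z$ that are regular at $\sigma_i$. Intersect the $\mathbb F(z)$-span of $\mathcal M_{d+1}$ with $\mathcal O^P$. The result is a direct summand of $\mathcal O^P$, so it has a basis $v_1,\dots,v_r$ whose values at $\sigma_i$ are linearly independent. By (5) it contains $\mathcal M_d^i$. Hence the span of these values contains $V_d$, and meets $W_i$ in dimension at most $r-e(d)$.

This intersection contains $u_1(\sigma_i),\dots,u_r(\sigma_i)$. The matrix over $\mathcal O$ expressing $u_1,\dots,u_r$ through the $v_j$ therefore has corank at least $e(d)$ at $\sigma_i$. Its determinant divides $\Delta_{d+1}$ in $\mathcal O$. This proves the third inequality, and with it (6).

Let $\kappa=\min_{\mathbf x}\kappa(\mathbf x)$. Summing (6) over $i$ gives $S(d)+S(d+n)\ge\kappa\,r(d)$. Multiply by $(1-t)t^d$, where $0<t<1$, and sum over $d\ge0$. With $B(t)=\sum_jt^{d_j}$ we obtain

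$$(t+t^{1-n})B'(t)\ge\kappa B(t),\qquad\text{that is,}\qquad\frac{B'(t)}{B(t)}\ge\frac{\kappa\,t^{n-1}}{1+t^n}.$$

As $B(0)\ge1$ and $B(1)=N$, integration yields $N\ge2^{\kappa/n}$. ■

The next result is needed only in Section 4. It rests on the discrete Brascamp–Lieb inequality of [5], which reads as follows. Let $\phi_1,\dots,\phi_k$ be homomorphisms from $\mathbb Z^d$ to free abelian groups of finite rank, and let $0\le\theta\le1$. If $\operatorname{rank}\Omega\le\theta\sum_i\operatorname{rank}\phi_i(\Omega)$ for every subgroup $\Omega$, then $|P|\le\prod_i|\phi_i(P)|^\theta$ for every nonempty finite $P\subset\mathbb Z^d$. The use of this inequality to bound list sizes is due to [3], and our Wronskian argument is modelled on [9].

**Proposition 2.** *Let $k\ge2n+4\log M$. If $P\subset\mathbb F^n$ satisfies $|\pi_iP|\le M$ for every $i$, then $|P|\le M^2$.*

**Proof:** Otherwise we may assume that $|P|=M^2+1$. Let $\Omega$ be a subgroup, of rank $q\ge1$, of the group generated by $P$. Then $q\le M^2+1$. Let $q_i$ be the rank of $\Omega\cap\ker\pi_i$, and let $h_1,\dots,h_q\in\mathbb F[z]$ be the polynomials corresponding to a basis of $\Omega$.

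Let $\partial_0,\dots,\partial_k$ be the partial derivatives in the coordinates $z,\sigma_1-z,\dots,\sigma_k-z$. They do not increase the degree in $z$. The $h_l$ are linearly independent over $\mathbb Q$, so by the generalized Wronskian criterion the vectors $(\partial^\alpha h_l)_{l=1}^q$ span $\mathbb F(z)^q$.

Select a basis from these vectors greedily, in graded lexicographic order of $\alpha$. If $\alpha$ is rejected, then differentiating the linear relation shows that every componentwise larger multi-index is rejected too. The $q$ selected multi-indices thus form a lower set, and each has at most $\log q$ nonzero entries.

The resulting determinant is a nonzero polynomial in $z$ of degree at most $q(n-1)$. If $\alpha_i=0$, then $\partial^\alpha$ preserves divisibility by $z-\sigma_i$. Hence the matrix has corank at least $q_i-\#\{\text{selected }\alpha:\alpha_i>0\}$ at $z=\sigma_i$. Counting zeros, we find

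$$\sum_iq_i\le q(n-1+\log q)\le q(n+2\log M)\le kq/2 .$$

The Brascamp–Lieb inequality now applies with $\theta=2/k$. It gives $|P|\le M^2$, a contradiction. ■

We now pass to integer parameters. Call distinct integers $s_1,\dots,s_k$ *$N$-generic* in dimension $n$ if every $P\subset\mathbb R^n$ with $|P|\le N$ has an injection $\mathbf x\mapsto\mathbf x'$ into $\mathbb F^n$ such that

$$p_{\mathbf x}(s_i)=p_{\mathbf y}(s_i)\quad\Longrightarrow\quad p_{\mathbf x'}(\sigma_i)=p_{\mathbf y'}(\sigma_i).$$

**Lemma 3.** *Independent uniform elements $s_1,\dots,s_k$ of $\{1,\dots,H\}$ fail to be $N$-generic with probability at most $(n^2N^{Nk+2}+k^2)/H$.*

**Proof:** The coincidences among the projections of $r\le N$ points are described by $k$ partitions of $\{1,\dots,r\}$. There are at most $N^{Nk+1}$ such patterns. Each defines a homogeneous linear system $A(\sigma)$ in $nr$ unknowns. Fix a nonzero minor of maximal order of $A(\sigma)$. Its degree is at most $n^2N$.

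If this minor does not vanish at $s$, Cramer's rule gives a basis of $\ker A(\sigma)$ that specializes to a basis of $\ker A(s)$. Suppose that $\ker A(s)$ contains a configuration of distinct points. Then no two points coincide identically on $\ker A(\sigma)$. Since $\mathbb F$ is infinite, this kernel also contains a configuration of distinct points. The Schwartz–Zippel lemma, summed over all patterns and over the equations $s_i=s_j$, gives the bound. ■

Thus integers with polynomially many digits are $N$-generic with probability as close to one as we wish.

**Corollary 4.** *Let $s_1,\dots,s_k$ be $N$-generic, and let $P\subset\mathbb R^n$ have $r$ points, $1\le r\le N$.*

*(a) Some point of $P$ has $\kappa(\mathbf x)\le n\log r$.*

*(b) We have $\sum_i(r-|\pi_iP|)\le nr\log r$ and $\sum_{\mathbf x\in P}\kappa(\mathbf x)\le2nr\log r$.*

*(c) If $N>M^2$ and $k\ge2n+4\log M$, then at most $M^2$ points of $\mathbb R^n$ have their $k$ projections in $k$ prescribed sets of size at most $M$.*

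**Proof:** Parts (a) and (c) follow from Propositions 1 and 2. Deleting $\mathbf x$ lowers $\sum_i(|P|-|\pi_iP|)$ by $\kappa(\mathbf x)$, so repeated use of (a) gives the first bound in (b). The second follows because a fibre with $q\ge2$ points satisfies $q\le2(q-1)$. ■

Our method needs a quantitative form of (a). Let $s_1,\dots,s_k\in\{1,\dots,H\}$ be $N$-generic, write $\boldsymbol\gamma_i=\boldsymbol\gamma(s_i)$, and let $\|\cdot\|$ be the maximum norm. Put

$$L=nH^{n-1},\qquad K=(NL)^{nN},\qquad\Lambda=7KL,\qquad\eta=\Lambda^{-N^2}. \tag{7}$$

Then $|\pi_i\mathbf x|\le L\|\mathbf x\|$. We say that $\mathbf y\ne\mathbf x$ *shadows* $\mathbf x$ in direction $i$ if $|\pi_i(\mathbf x-\mathbf y)|<\eta\|\mathbf x-\mathbf y\|$.

**Proposition 5.** *Let $P\subset\mathbb R^n$ with $1\le|P|\le N$. There are a point $\mathbf x\in P$ and positive numbers $R_1,\dots,R_\ell$, with $\ell\le\log|P|$, such that:*

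*(i) $\mathbf x$ is shadowed by points of $P$ in at most $12n\log|P|$ directions;*

*(ii) every other $\mathbf y\in P$ satisfies $\eta R_l\le\|\mathbf x-\mathbf y\|\le R_l$ for some $l$.*

**Proof:** We begin with a fact from linear algebra. Let $A$ be an integer matrix with at most $nN$ columns and with entries of modulus at most $H^{n-1}$. Then every vector $v$ lies within distance $K\|Av\|$ of $\ker A$. To see this, choose a nonsingular submatrix of maximal order and correct the corresponding coordinates of $v$ by Cramer's rule. The denominator is a nonzero integer.

We use induction on $|P|$, the case of one point being trivial. Let $R$ be the diameter of $P$. One of the intervals $(\Lambda^{-j}R,\Lambda^{1-j}R]$, $2\le j\le N^2$, contains no distance between points of $P$. Write it as $(\theta,\Lambda\theta]$, and note that $\theta\ge\eta R$.

The relation $\|\mathbf x-\mathbf y\|\le\theta$ is then an equivalence relation on $P$. It has classes $P_1,\dots,P_r$ with $r\ge2$, and different classes are more than $\Lambda\theta$ apart. Choose representatives $\mathbf y_a\in P_a$.

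If a point of $P_b$ shadows a point of $P_a$ in direction $i$, where $a\ne b$, then

$$|\pi_i(\mathbf y_a-\mathbf y_b)|\le\eta R+2L\theta\le3L\theta .$$

By the fact above, we may move each representative by at most $3KL\theta$ so that all these quantities become zero. The moved points are still distinct, because $6KL<\Lambda$. Let $\kappa_a$ be the number of directions in which some point of $P_a$ is shadowed from outside $P_a$. Corollary 4(b), applied to the moved points, gives $\sum_a\kappa_a\le2nr\log r$.

Put $q=\lceil r/2\rceil+1$, so that $q\ge2$ and $r\le q^2$. Each of the $\lfloor r/2\rfloor$ smallest classes has at most $|P|/q$ points. Since $r\le3\lfloor r/2\rfloor$, one of them satisfies

$$\kappa_a\le6n\log r\le12n\log q\le12n\log(|P|/|P_a|).$$

Apply the induction hypothesis to this $P_a$, and append $R$ to the list of scales. The last inequality gives (i). The distances from $\mathbf x$ to the other classes lie in $[\eta R,R]$, which gives (ii). Finally $|P_a|\le|P|/2$, so the number of scales is at most $\log|P|$. ■

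## §3. A Recovery Problem with Arbitrary Coefficients

A projection is given as a list of its atoms and their masses. An *operation* is an exact arithmetic operation or a comparison.

**Theorem 6.** *There are absolute constants $C,\delta>0$ with the following property. For all $n\ge2$ and $M\ge1$ there is a list of at most $Cn\log2M$ directions in $\mathbb Z^n$, and a deterministic method, which recovers every complex measure on $\mathbb R^n$ with at most $M$ atoms from its projections in these directions. The method uses a number of operations polynomial in $n$ and $M$, and on rational data it runs in polynomial time. It remains correct if a fraction at most $\delta$ of the projections is replaced by arbitrary measures on $\mathbb R$ with at most $M$ atoms.*

*The directions can be drawn at random in time polynomial in $n$, $M$ and $\log(1/\varepsilon)$. With probability at least $1-\varepsilon$, they then work for all measures simultaneously.*

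We first describe the directions. Set

$$N=3M,\qquad\beta=10^{-7},\qquad D=10^5,\qquad T=T_0\lceil\log N\rceil,\qquad k=12nT,$$

where the integer $T_0\ge3/\beta$ is an absolute constant. If $T_0$ is large enough, then by [1] one can construct in polynomial time a $D$-regular graph $\Gamma$ on $\{1,\dots,k\}$ whose nontrivial eigenvalues have modulus at most $D/100$. Let $e(X,Y)$ count the adjacent pairs in $X\times Y$. The expander mixing lemma [11] states that

$$\Big|e(X,Y)-\frac{D|X||Y|}k\Big|\le\frac D{100}\sqrt{|X||Y|}. \tag{8}$$

Draw $N$-generic parameters $s_1,\dots,s_k$ by Lemma 3, and keep the notation (7). Divide the indices into $T$ classes of size $12n$, and let $\tau(i)\in\{1,\dots,T\}$ be the class of $i$. Put

$$\Xi=2L/\eta^2,\qquad\lambda_i=\Xi^{\,T2^{\tau(i)}} .$$

Our directions are

$$\boldsymbol\gamma_i\quad(1\le i\le k),\qquad\boldsymbol\gamma_{ij}=\lambda_i\boldsymbol\gamma_i+\boldsymbol\gamma_j\quad(i,j\text{ adjacent in }\Gamma). \tag{9}$$

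Both orders of each adjacent pair are used, so there are $(D+1)k$ directions. Since $2^T\le(2N)^{T_0}$, their entries are integers with polynomially many digits. We take $\delta=\beta/(3D+3)$, so that at most $\beta k/3$ projections are false.

Suppose that we hold measures $\rho_i$ and $\rho_{ij}$ on $\mathbb R$, with finite supports $S_i$ and $S_{ij}$. We form a graph $\mathcal G$ whose nodes are the pairs $(i,u)$ with $u\in S_i$. For $i,j$ adjacent in $\Gamma$, we join $(i,u)$ to $(j,v)$ when both of the following hold:

- $v$ is the only element of $S_j$ for which $\lambda_iu+v\in S_{ij}$;
- $u$ is the only element of $S_i$ for which $\lambda_jv+u\in S_{ji}$.

Every node of $\mathcal G$ has degree at most $D$.

**Lemma 7.** *Let $\rho\ne0$ have at most $N$ atoms. Suppose that, with at most $\beta k/3$ exceptions, the $\rho_i$ and $\rho_{ij}$ are its projections in the directions (9). Then there are an atom $\mathbf x$ of $\rho$ and a set $I_0$ of at least $(1-\beta)k$ indices such that:*

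*(i) $\rho_i(\{\pi_i\mathbf x\})=\rho(\{\mathbf x\})$ for all $i\in I_0$;*

*(ii) $(i,\pi_i\mathbf x)$ and $(j,\pi_j\mathbf x)$ are joined in $\mathcal G$ whenever $i,j\in I_0$ are adjacent in $\Gamma$.*

**Proof:** Apply Proposition 5 to the support $P$ of $\rho$. Call a class $\tau$ *resonant* if

$$\big|\log_\Xi(R_l/R_{l'})-T2^\tau\big|\le1\quad\text{for some }l,l'. \tag{10}$$

For each resonant class choose one such pair, and regard it as an edge of a multigraph on $\{1,\dots,\ell\}$, loops being allowed. This multigraph has no cycle. Indeed, adding (10) with signs around a cycle would give $T|\sum\pm2^\tau|\le T$, whereas a signed sum of distinct powers $2^\tau$, $\tau\ge1$, has modulus at least $2$. Hence at most $\log N$ classes are resonant.

Let $I_0$ consist of those $i$ for which $\mathbf x$ is not shadowed in direction $i$, the class $\tau(i)$ is not resonant, and $\rho_i$ and all the $\rho_{ij}$ are correct. Each of the first two conditions excludes at most $12n\log N\le\beta k/3$ indices. The third excludes at most $\beta k/3$. Assertion (i) is now clear.

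Let $i,j\in I_0$ be adjacent. Since $\lambda_i\eta\ge2L$, every $\mathbf w\in P$ satisfies

$$\tfrac12\lambda_i\eta\,\|\mathbf w-\mathbf x\|\le|\boldsymbol\gamma_{ij}\cdot(\mathbf w-\mathbf x)|\le2\lambda_iL\,\|\mathbf w-\mathbf x\| . \tag{11}$$

In particular, no other point of $P$ has the same projection as $\mathbf x$ in the direction $\boldsymbol\gamma_{ij}$. Hence $\lambda_i\pi_i\mathbf x+\pi_j\mathbf x\in S_{ij}$.

Suppose that also $\lambda_i\pi_i\mathbf x+v\in S_{ij}$ for some $v\in S_j$ with $v\ne\pi_j\mathbf x$. Then $v=\pi_j\mathbf y$ and $\lambda_i\pi_i\mathbf x+v=\boldsymbol\gamma_{ij}\cdot\mathbf w$ for some $\mathbf y,\mathbf w\in P$. Therefore

$$\pi_j(\mathbf y-\mathbf x)=\boldsymbol\gamma_{ij}\cdot(\mathbf w-\mathbf x)\ne0 .$$

The modulus of the left side lies between $\eta\|\mathbf y-\mathbf x\|$ and $L\|\mathbf y-\mathbf x\|$. By (11), the ratio $\|\mathbf y-\mathbf x\|/\|\mathbf w-\mathbf x\|$ is within a factor $2L/\eta$ of $\lambda_i$. By Proposition 5(ii), some $R_l/R_{l'}$ is then within a factor $\Xi$ of $\lambda_i$. This makes $\tau(i)$ resonant, a contradiction.

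The same argument with $i$ and $j$ exchanged completes the proof of (ii). ■

The point $\mathbf x$ thus appears in $\mathcal G$ as an almost complete copy of $\Gamma$. The copy may be attached to other nodes by false edges, so we cannot simply take connected components. We extract it by a version of the cluster-preserving clustering of Larsen, Nelson, Nguyen and Thorup [13], and include the short proof.

We use the algorithmic form of Cheeger's inequality [11]. It provides a polynomial-time procedure which, for a graph of maximum degree at most $D$ on a set $U$, does one of two things:

- it finds $A\subset U$ with $0<|A|\le|U|/2$ and $e(A,U\setminus A)\le D|A|/100$; or
- it certifies that $e(A,U\setminus A)\ge10^{-5}D|A|$ whenever $|A|\le|U|/2$.

**Lemma 8.** *Given a graph $\mathcal G$ of maximum degree at most $D$, one can compute in polynomial time a family of sets of nodes with the following property. Suppose that $\mathcal G$ contains a copy of the subgraph of $\Gamma$ induced on a set $I_0$ with $|I_0|\ge(1-\beta)k$. Then some member $U$ of the family contains a subset $S$ of this copy with $|S|\ge0.99k$ and $|U\setminus S|\le0.02k$.*

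**Proof:** For $A\subseteq U$ define $\bar A\subseteq U$ in two steps. First add to $A$, simultaneously, all nodes of $U$ with at least $0.3D$ neighbours in $A$. Then, as long as possible, add a node of $U$ with at least $0.6D$ neighbours in the current set.

Put $\partial=e(A,U\setminus A)$. The first step adds at most $10\partial/(3D)$ nodes and leaves at most $13\partial/3$ boundary edges within $U$. Each later addition lowers the number of boundary edges by at least $0.2D$. Hence

$$|\bar A|\le|A|+25\,\partial/D . \tag{12}$$

Start with the set $U$ of all nodes, and apply the Cheeger procedure to the graph induced on $U$. If it gives a certificate, put $U$ into the family. If it gives a set $A$, continue recursively with $\bar A$ and with $\overline{U\setminus A}$.

By (12), these two sets have at most $1.25|A|$ and $|U|-0.75|A|$ elements, respectively. As $|A|\le|U|/2$, the squares of these numbers add up to less than $|U|^2$. The recursion therefore has at most quadratically many leaves, and it takes polynomial time.

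Now let $I_0$ be as in the statement, and put $b_0=k-|I_0|$. Repeatedly delete from $I_0$ a vertex having more than $D/10$ neighbours in $\Gamma$ outside the current set. If $b_0=0$, nothing is deleted. Suppose that $b_0\ge1$ and that at least $b_0$ vertices are deleted. The first $b_0$ of them, together with the complement of $I_0$, form a set $Z$ with $|Z|\le2\beta k$ and $e(Z,Z)>D|Z|/10$. This contradicts (8).

We are left with a set $I$ such that $|I|\ge(1-2\beta)k$ and every vertex of $I$ has at least $0.9D$ neighbours in $I$. Let $S$ be its copy in $\mathcal G$. At most $2\beta kD$ edges of $\mathcal G$ leave $S$.

We claim that if $S\subseteq U$ and $A$ contains at least half of $S$, then $S\subseteq\bar A$. Let $X\subseteq I$ correspond to $A\cap S$, so that $|X|\ge0.49k$. Let $Y$ be the set of vertices of $\Gamma$ with fewer than $0.3D$ neighbours in $X$. By (8),

$$0.3|Y|\ge0.49|Y|-0.01\sqrt{k|Y|},$$

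so $|Y|\le k/361$. The set $Z\subseteq I$ corresponding to $S\setminus\bar A$ is contained in $Y$. Each of its vertices has more than $0.9D-0.6D$ neighbours in $Z$. By (8) again, $Z$ is empty, which proves the claim.

At every split, one of $A$ and $U\setminus A$ contains at least half of $S$. Hence some member $U$ of the family contains $S$. Its certificate gives

$$\min\{|S|,|U\setminus S|\}\le10^5\cdot2\beta k=0.02k ,$$

and the minimum is not $|S|$. ■

The last ingredient is a greedy subtraction of the kind used with expander graphs in compressed sensing [12].

**Proof of Theorem 6:** We maintain an estimate $\nu$, initially zero. We also maintain the measures $\rho_i,\rho_{ij}$, obtained by subtracting the projections of $\nu$ from the data. With at most $\beta k/3$ exceptions, these are the projections of $\rho=\mu-\nu$. One round of the method is as follows.

1. Form $\mathcal G$ and compute the family of Lemma 8.
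2. For each member $U$, and each $i$, choose $u_i$ with $(i,u_i)\in U$, or put $u_i=0$ if there is no such node. Find the point $\mathbf y$, if there is one, with $p_{\mathbf y}(s_i)=u_i$ for at least $3k/4$ indices $i$. Since $n\le k/2$, this point is unique, and the Berlekamp–Welch algorithm [18] finds it by linear algebra.
3. Among these points look for a $\mathbf y$, and a number $c\ne0$, such that $\rho_i(\{\pi_i\mathbf y\})=c$ for at least $3k/4$ indices $i$. If such a pair exists, add $c\,\delta_{\mathbf y}$ to $\nu$ and begin a new round. Otherwise stop.

We do not assert that the pair in step 3 is an atom of $\mu$. However, subtracting it removes an atom from at least $3k/4$ of the $\rho_i$, and creates an atom in at most $k/4$ of them. The number $\sum_i|S_i|$ is initially at most $kM$, and it falls by at least $k/2$ each time. So there are at most $2M$ subtractions, and $\rho$ always has at most $3M=N$ atoms. Each of the measures $\rho_i,\rho_{ij}$ also has at most $N$ atoms, so the total number of operations is polynomial.

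Suppose that $\rho\ne0$, and take $\mathbf x$ from Lemma 7. By Lemmas 7(ii) and 8, for some $U$ we have $u_i=\pi_i\mathbf x$ for at least $0.97k$ indices. Thus $\mathbf x$ is found in step 2. By Lemma 7(i) it passes the test in step 3, so the method does not stop. It therefore stops with $\rho=0$, that is, with $\nu=\mu$.

It remains to consider rational data. Every point found in step 2 solves a Vandermonde system whose right side consists of current atom positions and zeros. In one round, a common denominator of all positions is thus multiplied by at most $\prod_{i<j}|s_j-s_i|$. Their largest modulus is multiplied by at most a fixed number with polynomially many digits. The masses keep their common denominator, and their largest modulus at most doubles. All numbers therefore retain polynomial length. ■

**Remark:** The bound on the number of operations holds for arbitrary input lists with at most $M$ atoms each. By comparing the projections of the output with the input, we can decide whether given lists are the projections of some measure with at most $M$ atoms. This does not conflict with the hardness result of [8], since our directions depend on $M$.

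## §4. Recovery with Positive Coefficients

When the coefficients are positive, nothing cancels, and every atom is visible in every projection. We can then build a list of candidates block by block, as in the recursive decoding of group tests [16]. This needs so few extra directions that the leading term of (4) is almost attained.

**Theorem 9.** *Fix an integer $b\ge2$. For all $n\ge2$ and $M\ge1$ there are at most*

$$n\Big[\Big(1+\frac9{b-1}\Big)\log M+2\log_bn+2\log b+10\Big] \tag{13}$$

*integer directions with the following property. Every positive measure on $\mathbb R^n$ with at most $M$ atoms can be recovered deterministically from its correct projections in these directions, using $n^{O(1)}M^{O(b)}$ operations. The directions can be drawn at random in polynomial time, as in Theorem 6.*

**Proof:** For each $l\ge0$ with $b^l<n$, divide the coordinates into consecutive blocks of length $b^l$, the last block possibly being shorter. For each block we compute a list of at most $M^2$ points that contains the restrictions of all atoms of $\mu$ to the block.

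For $l=0$ we use the $n$ coordinate directions. For $l\ge1$, a block of length $n'$ receives $2n'+4\lceil\log M\rceil$ directions supported on it. These are of the form $\boldsymbol\gamma(s_i)$ in dimension $n'$, with $(M^2+1)$-generic parameters.

Form the Cartesian product of the lists of the at most $b$ sub-blocks. It has at most $M^{2b}$ elements. Keep those whose projections, in all directions of the block, lie in the observed supports. By positivity no restriction of an atom is lost. By Corollary 4(c), at most $M^2$ elements remain.

At level $l\ge1$ there are at most $2n/b^l$ blocks. The number of directions used so far is therefore at most

$$n+2n\log_bn+\frac{8n(\log M+1)}{b-1}. \tag{14}$$

Finally take $k'=\lfloor\frac b{b-1}\,n\log(bM)\rfloor+1$ directions $\boldsymbol\gamma(s_i)$ in $\mathbb R^n$, with $bM$-generic parameters. The highest level has at most $b$ blocks. Form the product of their lists, and let $P$ be the set of its elements whose $k'$ projections lie in the observed supports. Then $P$ contains the support of $\mu$.

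We have $|P|<bM$. Otherwise a subset $P'$ with $r=bM$ points would satisfy

$$\sum_i(r-|\pi_iP'|)\ge k'(r-M)>nr\log r,$$

contrary to Corollary 4(b).

Since $k'>n\log|P|$, Corollary 4(a) shows that some point of $P$ is not hidden in some direction. We read off its mass, which may be zero, from that projection. We subtract its contribution, delete it from $P$, and repeat. This determines $\mu$. Adding $k'$ to (14) gives (13). ■

**Remark:** Fix $\varepsilon>0$ and $A>0$, and choose $b$ with $9/(b-1)+2A/\log b\le\varepsilon/2$. For $n\le M^A$ and $M$ large, (13) is at most $(1+\varepsilon)\,n\log M$. By (4), more than $(n-1)\log M$ directions are needed for uniqueness alone. We do not know whether the same constant can be reached in polynomial time for signed coefficients, or when $n$ grows faster than every power of $M$.

## §5. Recovery of Shifts and Dilates

We return to the sums (1) and (2). We assume that their coefficients are nonzero and that the $\mathbf t_j$, respectively the $\mathbf a_j$, are distinct. Write $D_{\boldsymbol\gamma}$ for the derivative in the direction $\boldsymbol\gamma$.

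**Corollary 10.** *Let $\boldsymbol\gamma$ range over the directions of Theorem 6, and let $0\le l\le2M-1$.*

*(a) Let $G\in L^1(\mathbb R^n)$ with $\hat G(\boldsymbol\omega_0)\ne0$, and let $f$ be of the form (1). Put $h=\hat f/\hat G$ near $\boldsymbol\omega_0$. Then $m$, the $c_j$ and the $\mathbf t_j$ can be recovered from the numbers $D^l_{\boldsymbol\gamma}h(\boldsymbol\omega_0)$.*

*(b) Let $g$ be $C^{2M-1}$ near zero, with $g^{(l)}(0)\ne0$ for $0\le l\le2M-1$, and let $f$ be of the form (2). Then $m$, the $c_j$ and the $\mathbf a_j$ can be recovered from the numbers $D^l_{\boldsymbol\gamma}f(\mathbf 0)$.*

*In both cases $O(nM\log2M)$ exact data are used. The work consists of finding the zeros of one univariate polynomial of degree at most $M$ for each direction, and of polynomially many further operations. In (a), $m$ exponentials must also be evaluated. The data belonging to a fraction at most $\delta$ of the directions may be arbitrarily wrong.*

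**Proof:** In the two cases we have, respectively,

$$i^lD^l_{\boldsymbol\gamma}h(\boldsymbol\omega_0)=\sum_{j=1}^m c_je^{-i\mathbf t_j\cdot\boldsymbol\omega_0}(\boldsymbol\gamma\cdot\mathbf t_j)^l,\qquad\frac{D^l_{\boldsymbol\gamma}f(\mathbf 0)}{g^{(l)}(0)}=\sum_{j=1}^m c_j(\boldsymbol\gamma\cdot\mathbf a_j)^l .$$

These are the first $2M$ moments of a projection (3) of a complex measure with at most $M$ atoms. The univariate method of [4, Theorem 1 and Corollary 2] recovers that projection. It computes the rank of a Hankel matrix, the zeros of one polynomial, and the solution of a Vandermonde system.

If, for wrong data, this fails to produce a measure with at most $M$ real atoms, we use the zero measure instead. Theorem 6 now recovers the measure on $\mathbb R^n$. In case (a), multiplying the mass at $\mathbf t_j$ by $e^{i\mathbf t_j\cdot\boldsymbol\omega_0}$ gives $c_j$. ■
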